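# Exact Values and Performance Limits for the Stochastic Surveillance Stackelberg Game on Complete Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few Markov chain patrols are known to be optimal against an omniscient attacker. John et al. proposed a memoryless patrol for complete bipartite graphs and proved it optimal for stars. We study how far other Markov chains can improve on it when there are $k$ hubs and $n>k$ leaves. When the leaf attack durations, rounded down to even numbers, lie within a factor $2-k/n$, we prove an upper bound on the capture probability and characterize exactly when it is attained. In particular, if every duration is $2t$ and $k$ divides $n$ and $t$, the value of the game is $1-(1-k/n)^{t/k}$. The bound can fail if any ratio above $2$ is allowed. For arbitrary durations, the value is at most that of the star on the $n-k+1$ best defended leaves. Consequently, for $k=o(n)$, the least defense budget that achieves a fixed capture probability $\mu\in(0,1)$ is $(2+o(1))n^2\ln\frac1{1-\mu}$. We also give a cycle-based upper bound for arbitrary digraphs and show that computing the value on complete bipartite graphs is NP-hard.

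**Index Terms:** Markov chains, nonnegative matrices, patrolling, Stackelberg games.

## I. Introduction

*Problem Description & Motivation:* A surveillance agent moves on a graph according to a Markov chain. An attacker who knows the chain and sees the agent picks a node and a moment, and wins if that node goes unvisited for its attack duration. To judge a patrol, one needs a bound on what all other patrols can achieve. The standard bound counts expected visits. It ignores the visits wasted when a random patrol returns to a node too soon, so it is often vacuous. In this brief, we measure how much of this waste is unavoidable.

*Literature Review:* Duan, Paccagnan, and Bullo [2], using an attacker model from [3], study a uniform duration $\tau$ on $N$ nodes. They prove the bound $\tau/N$, attain it on complete graphs with a block-cyclic chain when $\tau$ divides $N$, and solve the star. John, Díaz-García, Duan, Marden, and Bullo [1] extend the bound and the star solution to heterogeneous durations. On complete bipartite graphs, they optimize the patrol and the defense placement over memoryless strategies, in which the next node depends only on the current side. For uniform durations they obtain a constant factor guarantee. They do not determine the value when both sides have several nodes.

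Later work treats co-optimization numerically [5] and enlarges the state space by lifting [6]. Brázdil et al. [4] study complete graphs with heterogeneous durations and history-dependent strategies, including strategies that consult a clock. Our rotation strategies adapt the cyclic constructions of [2], [4]. Our main contribution is the matching impossibility results.

The closest matrix result that we know is an inequality of Fiedler and others (see [7]). It states that a stochastic $k\times k$ matrix $H$ satisfies $\det(sI-H)\le s^k-1$ for $s>1$, with equality only for a cycle. We meet the same extremal matrix, but need estimates for $s<1$.

*Contributions:* All results concern first-order Markov chains on the nodes, as in [1]. We provide:

1. an upper bound for arbitrary digraphs in terms of their cycles (Theorem 3);
2. an upper bound for complete bipartite graphs with comparable leaf durations, with all cases of equality and all optimal strategies in those cases (Theorem 6);
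3. examples showing that this bound does not extend to any duration ratio above $2$ (Theorem 8);
4. a proof that, for arbitrary durations, $k-1$ extra hubs help no more than deleting the $k-1$ weakest leaves (Theorem 9);
5. the asymptotically optimal defense budget for a fixed capture probability when $k=o(n)$ (Theorem 10).

The equality case of Theorem 6 involves a partition condition. In the Appendix, we use this structure to prove NP-hardness.

## II. Preliminaries

Let $\mathbf 1$ be the all-ones vector. For a square matrix $M$, let $\rho(M)$ be its spectral radius, and let $M_{-S}$ be $M$ with the rows and columns in $S$ deleted. Empty determinants and products equal $1$. For a simple directed path or cycle $C$, let $|C|$ be its number of edges and $M(C)$ the product of the entries of $M$ along it. Self-loops count as cycles.

### A. Markov Chains

We use two standard expansions [8]:

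$$\det(I-zM)=\sum_{\mathcal C}\prod_{C\in\mathcal C}\bigl(-M(C)z^{|C|}\bigr),\tag{1}$$

$$\operatorname{adj}(sI-M)_{uv}=\sum_{C:\,u\to v}M(C)\det(sI-M_{-C}).\tag{2}$$

In (1), $\mathcal C$ ranges over families of node-disjoint cycles. In (2), $C$ ranges over simple paths, with only the trivial path when $u=v$.

We also use the Markov chain tree theorem [9]. Let $M$ be row-stochastic, and weight each spanning tree by the product of its entries. If $\theta(u)$ is the total weight of the trees directed toward $u$, then $\theta^\top M=\theta^\top$. The reducible case follows by continuity.

**Lemma 1 (Nonnegative Taylor Coefficients).** *Given a nonnegative matrix $M$ and $x\ge\rho(M)$, every entry of $\operatorname{adj}(sI-M)$ has nonnegative coefficients in powers of $s-x$.*

*Proof.* Every principal submatrix $W$ of $M$ has $\rho(W)\le x$. Its characteristic polynomial is monic with no real root above $x$, so $\det(xI-W)\ge0$. Hence
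$$\det(sI-W)=\sum_S(s-x)^{|S|}\det(xI-W_{-S})$$
has nonnegative coefficients. Now apply (2). ∎

### B. Stackelberg Game

A strategy is a row-stochastic matrix $P$ supported on the edges of a strongly connected digraph. Let $T_{ij}\ge1$ be the first hitting time of $j$ from $i$, and let $\tau_j\in\mathbb N$ be the attack duration at $j$. The capture probability and the value of the game are
$$\mu(P)=\min_{i,j}\mathbb P(T_{ij}\le\tau_j),\qquad \mu^*=\max_P\mu(P).$$
If $\mu(P)>0$, then $P$ is irreducible. The bound $\mu^*\le\min_j\pi_j^*\tau_j$ of [1], where $\pi^*$ is the stationary distribution of an optimal strategy, gives
$$\mu^*\sum\nolimits_j1/\tau_j\le1.\tag{3}$$

### C. Complete Bipartite Graphs

The digraph $K_{k,n}$ has $k$ *hubs*, indexed by $u,v$, and $n>k$ *leaves*, indexed by $j$. We assume that all of its durations are at least $2$. For the leaves, put $t_j=\lfloor\tau_j/2\rfloor$, ordered so that $t_1\le\dots\le t_n$.

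For $m\in\{1,k\}$, let $w_m\in(0,1)$ be the unique solution of
$$\sum_{j=1}^n\bigl(1-w_m^{\,m/t_j}\bigr)=m.\tag{4}$$
A memoryless strategy that selects leaf $j$ with probability $q_j$ captures leaf attacks with worst-case probability $\min_j[1-(1-q_j)^{t_j}]$. The maximum of this quantity is $1-w_1$, which is also the value of the star with these leaves [1].

A general strategy has the form
$$P=\begin{bmatrix}0&A\\R&0\end{bmatrix}.$$
Let $a_j$ be the $j$-th column of $A$ and $b_j^\top$ the $j$-th row of $R$. Define
$$H=AR=\sum\nolimits_ja_jb_j^\top,\qquad H_j=H-a_jb_j^\top,\qquad\rho_j=\rho(H_j).$$
The stochastic matrix $H$ describes successive hubs. The nonnegative matrix $H_j$ keeps only the moves that avoid leaf $j$.

**Lemma 2 (Capture Probability and Spectral Radius).** *Given a strategy $P$ on $K_{k,n}$:*

*(i) $\rho_j^{t_j}\le1-\mu(P)$ for every leaf $j$.*

*(ii) Suppose $P$ is irreducible and $x_j\in(\rho_j,1)$. Give leaf $j$ the duration $2\lceil L/\ln(1/x_j)\rceil$ and each hub the duration $\lceil L^2\rceil$. Then $1-\mu(P)\le e^{-L}$ for all large $L$, and $e^{-L/t_j}\to x_j$ as $L\to\infty$.*

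*Proof.* (i) Let $A_j$ be $A$ with column $j$ set to zero. An agent starting at a leaf makes $t_j$ leaf visits in $\tau_j$ periods. The probabilities of missing $j$ are therefore the row sums of $(RA_j)^{t_j}$. The largest row sum is at least $\rho(RA_j)^{t_j}=\rho(A_jR)^{t_j}=\rho_j^{t_j}$.

(ii) From any node, leaf $j$ is missed with probability at most $\|H_j^{t_j}\|_\infty$. By Gelfand's formula, this is at most $x_j^{t_j}\le e^{-L}$ for large $L$. Hitting times of an irreducible chain have geometric tails, so each hub is missed with probability $e^{-\Omega(L^2)}$. The limit follows from the definition of $t_j$. ∎

## III. Heterogeneous Attack Duration

### A. Upper Bound for Arbitrary Digraphs

We first strengthen (3) so that it reflects the topology.

**Theorem 3 (Cycle Cover Bound).** *Given a strongly connected digraph with $N\ge2$ nodes, a strategy $P$ with $\mu=\mu(P)>0$, and $x\in(0,1)$ with $x^{\max_j\tau_j}\ge1-\mu$, there are weights $y_C\ge0$ on the simple cycles such that*
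$$\sum_Cy_C\bigl(1-x^{|C|}\bigr)\le1,\qquad\sum_{C\ni j}y_C\ge\frac{\mu}{1-x^{\tau_j}}\quad\text{for all }j.\tag{5}$$
*In particular, if all durations equal $\tau$ and the longest simple cycle has length $c$, then*
$$\mu^*\le1-(1-c/N)^{\tau/c}.\tag{6}$$

*Proof.* We may assume $x^{\max_j\tau_j}>1-\mu$, since the boundary case follows by taking a convergent subsequence of weights. Put $z=1/x$, $D(s)=\det(I-sP)$, and $D_S(s)=\det(I-sP_{-S})$.

The row sums of $(P_{-j})^{\tau_j}$ are at most $1-\mu$. Thus $\rho(P_{-S})<x$ for every nonempty $S$. It follows that
$$D_S(s)=\exp\Bigl(-\sum\nolimits_{\ell\ge1}s^\ell\operatorname{tr}\bigl((P_{-S})^\ell\bigr)/\ell\Bigr)$$
is positive and nonincreasing on $[0,z]$. Differentiating (1) and using $D(1)=0$ gives
$$-D(z)=\sum_C\int_1^z|C|P(C)s^{|C|-1}D_C(s)\,ds\ \ge\ \sum_CP(C)\bigl(z^{|C|}-1\bigr)D_C(z)>0.$$
Hence $y_C=P(C)z^{|C|}D_C(z)/(-D(z))$ satisfies the first inequality in (5).

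Let $f_j=\mathbb E[z^{T_{jj}}]$. The Schur complement formula gives $D(z)=D_j(z)(1-f_j)$. Grouping the terms of (1) by the cycle through $j$ yields
$$\sum_{C\ni j}y_C=\frac{D_j(z)-D(z)}{-D(z)}=\frac1{1-1/f_j}.$$
By the Markov property, $\mathbb P(T_{jj}>m\tau_j)\le(1-\mu)^m$. Comparison with a geometric variable gives $f_j\le\mu/(x^{\tau_j}-1+\mu)$, which proves the second inequality.

The ratio $\ell/(1-x^\ell)$ increases with $\ell$. Summing over $j$ in (5) therefore gives
$$\sum_j\frac{\mu}{1-x^{\tau_j}}\le\sum_C|C|y_C\le\frac c{1-x^c}.\tag{7}$$
If (6) failed, we could choose $x>0$ with $x^\tau\ge1-\mu^*$ and $x^c<1-c/N$. The left side of (7) would then be at least $N$ and the right side less than $N$. ∎

Multiplying (7) by $1-x$ and letting $x\to1$ recovers (3). Unlike (3), the bound (6) stays below $1$ for every $\tau$ on every non-Hamiltonian digraph.

### B. Complete Bipartite Graphs with Comparable Durations

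In this section, we identify optimal strategies that use the hubs as a clock. A *rotation* orders the hubs cyclically and partitions the leaves into $k$ groups, one per hub. From a hub, the agent moves to leaf $j$ of that hub's group with probability $q_j$. From the leaf, it moves to the next hub.

**Lemma 4 (Capture Probability for Rotations).** *Given a rotation on $K_{k,n}$, its capture probability is zero if some hub has duration below $2k$. Otherwise it equals*
$$\min_j\bigl[1-(1-q_j)^{\lfloor t_j/k\rfloor}\bigr]\le1-w_k.$$

*Proof.* Each hub is visited, and each group is sampled, once every $2k$ periods. The samples are independent. An attack on $j$ faces at least $\lfloor t_j/k\rfloor$ samples from its group, with equality when the agent starts at $j$. Finally, $\sum_jq_j=k$, so by (4) some $q_j$ is at most $1-w_k^{k/t_j}$. ∎

To extend this upper bound to all strategies, we need an estimate on moments.

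**Lemma 5 (Nonnegative Moments).** *Given $t_n\le(2-k/n)t_1$, put $x_j=w_k^{1/t_j}$ and $x=x_n$. For every leaf $j$ and integer $i\ge1$,*
$$I_{ij}:=\int_{x_j}^1(s-x)^is^{-k-1}\,ds\ge0.$$

*Proof.* Write $x_j=e^{-\lambda_j}$ and $1-k/n=e^{-\delta}$. The last term of (4) is the smallest, so $k\lambda_n\le\delta$. By hypothesis,
$$\lambda_j\le(1+e^{-\delta})\lambda_n,\qquad\text{and so}\qquad k\lambda_j\le2\delta.$$

Consider $i=1$. The substitution $s=e^{-\ell}$ turns $s^{-k-1}ds$ into $e^{k\ell}d\ell$ on $[0,\lambda_j]$. After normalization, the mean of $\ell$ is $\lambda_jF(k\lambda_j)$, where
$$F(y)=\frac1{1-e^{-y}}-\frac1y.$$
The function $F$ is increasing, because $F(y)$ is the mean of the density proportional to $e^{y\ell}$ on $[0,1]$. Since $\sinh\delta\ge\delta$,
$$F(2\delta)=\frac12\Bigl(1+\coth\delta-\frac1\delta\Bigr)\le\frac12\Bigl(1+\coth\delta-\frac1{\sinh\delta}\Bigr)=\frac1{1+e^{-\delta}}.$$
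The mean of $\ell$ is thus at most $\lambda_n$. By Jensen's inequality, the mean of $s$ is at least $x$. Hence $I_{1j}\ge0$.

Even $i$ is immediate. For odd $i\ge3$, put $\Delta=x-x_j\ge0$. Folding the integral about $x$ gives $I_{ij}=\int_0^\infty y^ih(y)\,dy$, where
$$h(y)=\mathbb 1_{\{y<1-x\}}(x+y)^{-k-1}-\mathbb 1_{\{y<\Delta\}}(x-y)^{-k-1}.$$
The same formula holds for $i=1$. We have $h(y)\le0$ for $y<\Delta$ and $h(y)\ge0$ otherwise. Therefore $y^ih(y)\ge\Delta^{i-1}yh(y)$, and $I_{ij}\ge\Delta^{i-1}I_{1j}\ge0$. ∎

**Theorem 6 (Optimal Strategies for Complete Bipartite Graphs).** *Given $K_{k,n}$ with $t_n\le(2-k/n)t_1$, we have*
$$\mu^*\le1-w_k.$$
*Equality holds if and only if all of the following hold:*

- *(a) every hub has duration at least $2k$;*
- *(b) $k$ divides every $t_j$;*
- *(c) the numbers $q_j=1-w_k^{k/t_j}$ can be partitioned into $k$ groups, each with sum $1$.*

*In that case, the optimal strategies are exactly the rotations with these probabilities.*

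*Proof.* Under (a)–(c), these rotations achieve $1-w_k$ by Lemma 4. Conversely, let $P$ be any strategy with $\mu(P)\ge1-w_k$. With $x_j$ and $x$ as in Lemma 5, Lemma 2 gives $\rho_j\le x_j\le x<1$.

*Step 1: one polynomial per leaf.* Define
$$\chi(s)=\det(sI-H),\qquad\chi_j(s)=\det(sI-H_j),\qquad g_j=\chi_j-\chi.$$
Applying the matrix determinant lemma in both directions gives
$$g_j(s)=b_j^\top\operatorname{adj}(sI-H)\,a_j=b_j^\top\operatorname{adj}(sI-H_j)\,a_j.\tag{8}$$
By Lemma 1 and the second expression, $g_j$ has nonnegative Taylor coefficients at every point of $[\rho_j,\infty)$. Also $\chi_j(x_j)\ge0$, because $x_j\ge\rho_j$. Consequently,
$$g_j(x)\ge g_j(x_j)\ge-\chi(x_j).\tag{9}$$
Moreover, $g:=\sum_jg_j$ can be written as $g(s)=\sum_{i\ge0}\kappa_i(s-x)^i$ with all $\kappa_i\ge0$.

*Step 2: summing over the leaves.* The first expression in (8) gives
$$g(s)=\operatorname{tr}\bigl(\operatorname{adj}(sI-H)H\bigr)=s\chi'(s)-k\chi(s).$$
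Thus $(\chi(s)/s^k)'=g(s)s^{-k-1}$. Since $\chi(1)=0$,
$$-\chi(x_j)=x_j^k\int_{x_j}^1g(s)s^{-k-1}ds=\kappa_0\frac{1-x_j^k}k+x_j^k\sum_{i\ge1}\kappa_iI_{ij}.$$
By (4), $\sum_j(1-x_j^k)=k$. Summing (9) over $j$ now yields
$$\kappa_0=g(x)\ \ge\ \kappa_0+\sum_jx_j^k\sum_{i\ge1}\kappa_iI_{ij}.\tag{10}$$
Every term of the double sum is nonnegative by Lemma 5. Hence every term vanishes, and equality holds throughout (9). Because $x_n=x<1$, we have $I_{in}>0$. Therefore $\kappa_i=0$ for all $i\ge1$.

*Step 3: identifying the strategy.* We have shown that $s\chi'-k\chi$ is constant. Since $\chi$ is monic of degree $k$ and $\chi(1)=0$, it follows that $\chi(s)=s^k-1$. Thus $\operatorname{tr}H^\ell=0$ for $1\le\ell<k$, and the support of $H$ has no cycle shorter than $k$.

A stochastic matrix has a cycle in its support, which here must visit every hub. Any additional edge would create a shorter cycle. So $H$ is a cyclic permutation matrix.

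Each $a_jb_j^\top$ is nonzero because $P$ is irreducible. It has rank one and is supported within a permutation matrix, so it has exactly one nonzero entry. Hence $P$ is a rotation, with some probabilities $q_j$, and $\chi_j(s)=s^k-(1-q_j)$.

Equality in (9) gives $\chi_j(x_j)=0$. Therefore $q_j=1-w_k^{k/t_j}$, which proves (c), and $\rho_j=x_j$. Lemma 2 now gives $\mu(P)\le1-w_k$. Finally, (a) and (b) follow from Lemma 4 and $\mu(P)\ge1-w_k$. ∎

Condition (c) holds, for example, when each leaf duration occurs a multiple of $k$ times. For uniform durations, Theorem 6 and a rotation with groups of nearly equal size give the following.

**Corollary 7 (Value for Uniform Attack Duration).** *Given $K_{k,n}$ with all durations equal to $\tau$ and $t=\lfloor\tau/2\rfloor$,*
$$1-\Bigl(1-\frac1{\lceil n/k\rceil}\Bigr)^{\lfloor t/k\rfloor}\le\mu^*\le1-\Bigl(1-\frac kn\Bigr)^{t/k}.$$
*The upper bound is attained if and only if $k$ divides both $n$ and $t$.*

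For $k\ge2$, a memoryless strategy is not a rotation. It is therefore strictly suboptimal in every equality case of Theorem 6.

The hypothesis $t_n\le(2-k/n)t_1$ is asymptotically best possible.

**Theorem 8 (Failure Beyond Duration Ratio Two).** *Given an odd $n\ge3$ and $r>2$, there are durations on $K_{2,n}$ with $t_n\le rt_1$ and $\mu^*>1-w_2$. In particular, no rotation is optimal for them.*

*Proof.* Write $n=2d+1$, put $\beta=1/(2d)$, and take $\alpha\in(0,\beta)$. Consider the following strategy.

- From hub 1, with probability $\alpha$, visit a special leaf and return to hub 1.
- Otherwise, pass from hub 1 to hub 2 through one of $d$ ordinary leaves, chosen uniformly.
- From hub 2, pass to hub 1 through one of the other $d$ ordinary leaves, chosen uniformly.

The special leaf has $\rho_j=\sqrt{1-\alpha}$. Every ordinary leaf has $\rho_j=\xi$, the unique positive root of
$$\psi(s)=s^2-\alpha s-(1-\alpha)(1-1/d).$$
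Since $\psi(1-\beta)=\beta(\beta-\alpha)>0$, we have $\xi<1-\beta$. Using $\psi(\xi)=0$,
$$\sum\nolimits_j(1-\rho_j^2)=\alpha+2d(1-\xi^2)=2+\alpha\bigl(2d(1-\xi)-1\bigr)>2.$$

As $\alpha\uparrow\beta$, we have $\xi\to1-\beta$, so $\ln\xi/\ln\sqrt{1-\alpha}\to2$. We can therefore fix $\alpha$ and numbers $x_j\in(\rho_j,1)$ such that $\sum_j(1-x_j^2)>2$ and all ratios $\ln x_i/\ln x_j$ are below $r$.

Apply Lemma 2(ii). For large $L$, we have $t_n\le rt_1$ and $\sum_j(1-e^{-2L/t_j})>2$. Hence $1-\mu(P)\le e^{-L}<w_2$. The last claim follows from Lemma 4. ∎

### C. Complete Bipartite Graphs with Arbitrary Durations

In this section, we bound the improvement over the strategy of [1] with no ratio or divisibility hypothesis. Let $\hat w\in(0,1)$ solve
$$\sum_{j=k}^n\bigl(1-\hat w^{1/t_j}\bigr)=1.$$
Then $1-\hat w$ is the value of the star whose leaves are those of $K_{k,n}$ with the $k-1$ weakest deleted.

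**Theorem 9 (Leaf Deletion Bound).** *Given $K_{k,n}$ with arbitrary durations of at least $2$,*
$$\mu^*\le1-\hat w\le(1+\gamma)(1-w_1),\qquad\gamma=\frac{k-1}{n-k+1}\cdot\frac{t_n}{t_1}.$$

The proof combines the tree-counting idea behind Foster's theorem [10] with a variational estimate of Donsker–Varadhan type [11].

*Proof.* Let $\mu=\mu(P)>0$. Let $\theta$ and $\theta_j$ be the tree-weight vectors of the stochastic matrices $H$ and $\tilde H_j=H_j+\operatorname{diag}(a_j)$. Denote the sums of their entries by $\Theta$ and $\Theta_j$. Trees use no diagonal entries, so $\theta_j\le\theta$. Some hub is reachable under $H$ from every hub, so $\Theta>0$.

Expanding $H_{uv}=\sum_ja_j(u)b_j(v)$ writes $\Theta$ as a sum over trees whose edges are labeled by leaves. The trees that do not use label $j$ contribute exactly $\Theta_j$. A tree uses at most $k-1$ labels, so
$$\sum\nolimits_j\Theta_j\ge(n-k+1)\Theta.\tag{11}$$

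For $x>\rho_j$, the vector $h=(xI-H_j)^{-1}\mathbf 1$ is positive and satisfies $H_jh\le xh$. Therefore
$$x\Theta_j\ge\sum_u\theta_j(u)\frac{(H_jh)_u}{h_u}=\sum_{u,v}\theta_j(u)(\tilde H_j)_{uv}\frac{h_v}{h_u}-\theta_j^\top a_j\ge\Theta_j-\theta_j^\top a_j.$$
The last step uses $h_v/h_u\ge1+\ln h_v-\ln h_u$ and $\theta_j^\top\tilde H_j=\theta_j^\top$. Letting $x\downarrow\rho_j$ gives $(1-\rho_j)\Theta_j\le\theta^\top a_j$. Since $\sum_ja_j=\mathbf 1$, Lemma 2 yields
$$\sum_j\frac{\Theta_j}\Theta\bigl(1-(1-\mu)^{1/t_j}\bigr)\le1.$$
The weights $\Theta_j/\Theta$ lie in $[0,1]$ and sum to at least $n-k+1$ by (11). The terms they multiply are nonnegative and nonincreasing in $j$. Hence $\sum_{j\ge k}(1-(1-\mu)^{1/t_j})\le1$, which means $\mu\le1-\hat w$.

For the second inequality, put $\epsilon_j=1-\hat w^{1/t_j}$. Then $\epsilon_n\le1/(n-k+1)$, and Bernoulli's inequality gives $\epsilon_j\le(t_n/t_1)\epsilon_n$. Thus $\sum_{j=1}^n\epsilon_j\le1+\gamma$. The memoryless probabilities $q_j=\epsilon_j/\sum_i\epsilon_i$ satisfy $q_j\ge\epsilon_j/(1+\gamma)$. By concavity,
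$$1-(1-q_j)^{t_j}\ge(1-\hat w)/(1+\gamma)$$
for every $j$. The optimum $1-w_1$ is at least this large. ∎

For $k=1$, this recovers the star theorem of [1]. More generally, suppose the hubs are defended well enough that the optimized memoryless strategy achieves $1-w_1$, as happens for uniform durations. Then no Markov chain improves on it by more than a factor $1+\gamma$.

*The number $k-1$ cannot be reduced.* For $k\ge2$, arrange the hubs in a cycle. From each hub, advance through a private leaf with probability $1/2$. Otherwise, visit one of $d$ further private leaves uniformly and return to the same hub.

The $k$ advancing leaves have $\rho_j=1/2$. The other $kd$ leaves have $\rho_j=1-\epsilon$, where $\epsilon\in(0,1/2)$ solves
$$(1-2\epsilon)^{k-1}(1-2\epsilon+1/d)=1.$$
Thus $kd\epsilon\to1/2$ as $d\to\infty$. If only $k-2$ advancing leaves are deleted, the remaining terms $1-\rho_j$ have a sum tending to $3/2$. For large $d$, Lemma 2(ii) then supplies durations for which $\mu^*$ exceeds the value of the star on the remaining leaves.

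*Other graphs with $k$ hubs.* The upper bounds in Theorems 6 and 9 hold on any strongly connected digraph with $k+n$ nodes in which $n>k$ "leaves" span no edges or self-loops. Indeed, for irreducible $P$, let $a_j(u)$ be the probability that the first leaf reached from $u$ is $j$. An agent starting at a leaf makes at most $t_j$ leaf visits in $\tau_j$ periods, so Lemma 2(i) still holds. Any hub in the support of $b_1$ is reachable under $H$ from every hub, so $\Theta>0$. The proofs of the upper bounds are otherwise unchanged. In particular, in the equality case of Theorem 6, adding edges between hubs does not increase the value.

## IV. Optimal Defense Placement

In this section, the durations are also decision variables. As in [1], the budget is their sum over all nodes. Let $B^*(\mu)$ be the least budget with which some strategy achieves capture probability at least $\mu$. Let $B_0(\mu)$ be the same quantity for memoryless strategies.

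**Theorem 10 (Optimal Budget for Complete Bipartite Graphs).** *Given $K_{k,n}$, $\mu\in(0,1)$, and $\Lambda=\ln\frac1{1-\mu}$,*
$$2\Lambda(n-k)(n-k+1)\le B^*(\mu)\le B_0(\mu)\le2\Lambda(n^2+k^2)+2(n+k).$$
*In particular, if $\mu$ is fixed and $k=o(n)$, both budgets equal $(2+o(1))\Lambda n^2$.*

*Proof.* For the upper bound, give each leaf the duration $2\lceil\Lambda n\rceil$ and each hub the duration $2\lceil\Lambda k\rceil$. The uniform memoryless strategy then misses any attack with probability at most $e^{-\Lambda}$.

For the lower bound, take any design that achieves $\mu$. All its durations are at least $2$, since $\mu>0$. By Theorem 9, the numbers $\epsilon_j=1-e^{-\Lambda/t_j}$ satisfy $\sum_{j\ge k}\epsilon_j\le1$. The inequality $e^y\ge1+y$ gives $t_j\ge\Lambda(1/\epsilon_j-1)$. By the Cauchy–Schwarz inequality, the budget is at least
$$2\sum_{j\ge k}t_j\ge2\Lambda\bigl[(n-k+1)^2-(n-k+1)\bigr].\qquad∎$$

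Thus, for fixed $\mu$ and $k=o(n)$, co-optimizing over all Markov chains saves only a vanishing fraction of the budget needed by the strategy class of [1].

## V. Numerical Example

The table compares the optimized memoryless strategy with the value from Theorem 6. The bound (3) gives nothing below $1$ in any row.

| Graph | Hub duration | Leaf durations | Memoryless [1] | Value $\mu^*$ |
|---|---|---|---|---|
| $K_{2,4}$ | 8 | all 8 | 0.684 | 0.750 |
| $K_{2,4}$ | 8 | 8, 8, 12, 12 | 0.751 | 0.815 |
| $K_{5,10}$ | 20 | all 20 | 0.651 | 0.750 |
| $K_{5,100}$ | 200 | all 200 | 0.634 | 0.642 |

In the second row, each hub serves one leaf of each duration, with probabilities $0.570$ and $0.430$.

To illustrate Theorem 8, take $K_{2,3}$ with hub durations $8$ and leaf durations $8,8,80$. Equation (4) becomes $2w_2^{1/2}+w_2^{1/20}=1$, so every rotation has worst-case miss probability above $0.01$. Now use the strategy of Theorem 8 with $\alpha=0.21$ and the last leaf as the special one. Its worst-case miss probability is $\max\{\alpha^3,(1-\alpha)^{20}\}<0.0093$.

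## VI. Conclusions

We determined the value and all optimal Markov patrols on complete bipartite graphs under the ratio hypothesis and conditions (a)–(c) of Theorem 6. For arbitrary durations, we showed that $k$ hubs do no better than one hub with $k-1$ leaves deleted. This gives the asymptotically optimal budget when $k=o(n)$.

We have not determined the exact value for uniform durations when divisibility fails, or the largest admissible duration ratio for each $k$ and $n$. Our bounds do not cover patrols with additional memory, such as those of [4], [6].

## Appendix

### Hardness on Complete Bipartite Graphs

On arbitrary digraphs, hardness follows from the Hamiltonian cycle problem. Here it comes from the durations alone.

**Theorem 11 (Hardness of Computing the Value).** *Given $K_{k,3k}$, with the durations and an integer $L$ written in unary, it is NP-hard to distinguish $1-\mu^*\le2^{-L}$ from $1-\mu^*>2^{1-L}$.*

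The gap is a factor of two in the miss probability. It does not rule out close approximation of the capture probability.

*Proof.* We reduce from 3-Partition, which is strongly NP-complete [12]. An instance consists of integers $z_1,\dots,z_{3k}\in(Z/4,Z/2)$ with sum $kZ$, where $Z\in\mathbb N$ and $k\ge2$. It asks whether they split into $k$ groups of sum $Z$. Put
$$q_j=z_j/Z,\qquad L=1+18k^2Z,\qquad\eta=2^{-18kZ}.$$
Let $m_j$ be the least integer with $(1-q_j)^{m_j}\le2^{-L}$, so that $L\le m_j\le3L$. Give leaf $j$ the duration $2km_j$ and each hub the duration $2k$. If a partition exists, Lemma 4 gives $1-\mu^*\le2^{-L}$.

Conversely, suppose $1-\mu(P)\le2^{1-L}=\eta^k$. Consider the digraph of entries of $H$ that exceed $\eta$. Every hub has an outgoing edge, because $\eta<1/k$. There is no cycle shorter than $k$, since following it for $k$ steps would miss some hub with probability above $\eta^k$. So this digraph is a single cycle $u\mapsto\sigma(u)$ through all hubs, and $H_{u,\sigma(u)}\ge1-k\eta$.

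For each leaf $j$, choose $u_j$ with $b_j(\sigma(u_j))\ge1/k$. For $u\ne u_j$, we have $a_j(u)\le kH_{u,\sigma(u_j)}\le k\eta$. The entries of $H_j$ lie in $[0,1]$, so
$$\rho_j^k\ge\prod_u(H_j)_{u,\sigma(u)}\ge1-\sum_u\bigl(k\eta+a_j(u)\bigr)\ge1-a_j(u_j)-2k^2\eta.$$
On the other hand, Lemma 2 and the minimality of $m_j$ give $\rho_j^{km_j}\le2^{1-L}<4(1-q_j)^{m_j}$. Hence
$$\rho_j^k\le4^{1/L}(1-q_j)\le1-q_j+3/L.$$
Together these give $q_j\le a_j(u_j)+2k^2\eta+3/L$. For every hub $u$, it follows that
$$\sum_{j:\,u_j=u}q_j\le1+6k^3\eta+9k/L<1+1/Z.$$
The integers $z_j$ assigned to each hub therefore sum to at most $Z$. Their total is $kZ$, so each of these sums equals $Z$. ∎
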